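\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Implicit Bias of Spectral Neural Networks\\ under Non-Commuting Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Spectral Neural Network (SNN) represents a matrix through neurons that apply a non-linear activation to singular values. Chu, Dong, Ghosh, Lam and Mukherjee proved that gradient flow on an SNN, in the limit of vanishing initialization, minimizes the nuclear norm when all measurement matrices have the same singular vectors. They left the non-commuting case open. We treat this case for the same network, the same initialization and every activation in their class. Let the target have rank $r$ and condition number $\kappa$, and suppose that the restricted isometry constant of the measurements satisfies $\delta_{2r}\le c/(\sqrt r\min\{\kappa,r\})$, where $c$ depends only on the activation and on the ratio of the operator norm of the target to the width. We prove that the flow converges to zero loss, and that its limit approaches the unique nuclear norm minimizer at a polynomial rate in the initialization scale. No early stopping is needed, and the condition does not deteriorate as $\kappa\to\infty$. We also show that some hypothesis is necessary: for every activation, three non-commuting measurements can make the selected nuclear norm exceed the minimum by an arbitrarily large factor.
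\end{abstract}

\section{Introduction}

Overparameterized networks can fit their data in many ways, and the training algorithm decides which fit is returned. This preference is called \emph{implicit bias}. Matrix sensing is one of the few problems where it can be described precisely. There one observes linear measurements $y_i=\langle A_i,X^\star\rangle$ of a low-rank matrix. If the measurements have the restricted isometry property (RIP), then $X^\star$ is the interpolant of least nuclear norm \cite{RFP,CZ}, and the question is whether unregularized training finds it.

For linear factorizations, \cite{Gun} proved a bias towards small nuclear norm when the measurements commute. The statement fails for general measurements \cite{LLL}; see also \cite{RC}. Under RIP, recovery from small initialization was established for positive semidefinite targets in \cite{LMZ,SS}. For rectangular targets of rank $r$ and condition number $\kappa$, \cite{SSX} requires an RIP constant of order $\kappa^{-3}r^{-1/2}$, which \cite{Wind} improves to $\kappa^{-2}r^{-1/2}$. These results bound the error of gradient descent at a suitable finite time, and do not identify the interpolant reached when training continues. For Gaussian measurements, a known rank and a spectral initialization permit a sample size linear in $r$, but the bound still grows with $\kappa$; see \cite{LH}.

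In the non-linear setting, Chu, Dong, Ghosh, Lam and Mukherjee \cite{SNN} introduced Spectral Neural Networks (SNNs). Their main result \cite[Theorem 3.3]{SNN} says that, as the initialization scale $\eps$ tends to zero, every accumulation point of the trained matrices minimizes the nuclear norm. It assumes that the $A_i$ are \emph{aligned}, that is, diagonal in one pair of orthonormal frames. The singular vectors of the network then never move. Aligned measurements see only one diagonal of the target, so they cannot even distinguish all rank-one matrices. The extension to non-commuting measurements is posed as an open problem in \cite{SNN}.

In this paper, we replace alignment by RIP and keep the model and the initialization of \cite{SNN}. Our main result, Theorem~\ref{thm:main}, assumes
\[
 \delta_{2r}\le \frac{c}{\sqrt r\,\min\{\kappa,r\}}
\]
and shows that the limit of the flow as $t\to\infty$ is within a power of $\eps$ of the nuclear norm minimizer. In particular, for a fixed activation, $O(r^4(d_1+d_2))$ Gaussian measurements suffice simultaneously for all bounded $d_1\times d_2$ targets of rank $r$, however ill-conditioned. The proof also covers the linear factorization $UV^\top$, where it replaces the factor $\kappa^2$ in \cite{Wind} by $\min\{\kappa,r\}$ and removes the stopping time. Unlike \cite{SSX,Wind}, however, we work in continuous time, from a deterministic initialization, and without an explicit bound on how small $\eps$ must be. Theorem~\ref{thm:counter} complements the main result: no activation in the class of \cite{SNN} gives nuclear norm minimization for all measurements.

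The main difficulty is that the singular vectors now rotate, at speeds that depend on the activation. For well-conditioned targets we control the rotation by a potential that tolerates unequal speeds. For general targets we do not follow individual singular vectors at all. We round the spectrum of the target to a lattice, and obtain a potential that measurement errors can increase only when its value is near a lattice point. The non-linearity can carry it from one lattice point to the next, but each such step uses up a definite amount of training loss.

\section{Spectral Neural Networks for Matrix Sensing}

\subsection{Matrix sensing and restricted isometries}

We orient matrices so that $d_1\le d_2$, and put $n=d_1+d_2$. Besides the operator, Frobenius and nuclear norms, we use
\[
 \|H\|_{F,k}=\Big(\sum_{j\le k}\sigma_j(H)^2\Big)^{1/2},\qquad
 \|H\|_{*,k}=\sum_{j\le k}\sigma_j(H)
\]
for $H\in\RR^{d_1\times d_2}$, where $\sigma_j(H)=0$ for $j>d_1$. The target $X^\star\in\RR^{d_1\times d_2}$ has rank $r\ge1$ and singular values $M=\sigma_1\ge\dots\ge\sigma_r>0$, and $\kappa=\sigma_1/\sigma_r$. Let
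\[
 \A(H)=m^{-1/2}\big(\langle A_i,H\rangle\big)_{i=1}^m,\qquad
 \ell(X)=\tfrac12\|\A(X-X^\star)\|_2^2 .
\]
The RIP constant $\delta_k$ is the least number such that $|\|\A H\|_2^2-\|H\|_F^2|\le\delta_k\|H\|_F^2$ whenever $\rank H\le k$. By polarization,
\begin{equation}\label{eq:polar}
 |\langle(\A^*\A-I)H_1,H_2\rangle|\le\delta_k\|H_1\|_F\|H_2\|_F
 \quad\text{if }\rank H_1+\rank H_2\le k .
\end{equation}
Splitting a matrix of rank at most $pr$ into $p$ orthogonal pieces of rank at most $r$, and applying \eqref{eq:polar} to each pair, gives
\begin{equation}\label{eq:order}
 \delta_{pr}\le p\,\delta_{2r}\qquad(p=1,2,\dots).
\end{equation}

We write
\[
 \wh H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad
 J=\begin{pmatrix}I_{d_1}&0\\0&-I_{d_2}\end{pmatrix},\qquad Y=\wh{X^\star}.
\]
Then $J\wh HJ=-\wh H$. The positive eigenvalues of the dilation $\wh H$ are the nonzero singular values of $H$, and the eigenvectors are the stacked singular vectors divided by $\sqrt2$. We shall use the bounds
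\begin{equation}\label{eq:dil}
 |\langle\wh H,\Sigma\rangle|\le\sqrt2\,\|H\|_{F,k}\|\Sigma\|_F,\qquad
 \sum_{i\le k}\|\wh Hf_i\|_2^2\le\|H\|_{F,k}^2 .
\end{equation}
The first holds for any $n\times n$ matrix $\Sigma$ of rank at most $k$, because its two off-diagonal blocks have rank at most $k$. The second holds when the $f_i$ are orthonormal eigenvectors, with positive eigenvalues, of any one dilation.

\subsection{The spectral reparameterization}

As in \cite{SNN}, an activation $\gamma$ is \emph{admissible} if it is odd and real analytic, $\gamma'(0)=1$, and $\gamma'>0$ on $\RR$. The map $\Gamma$ applies $\gamma$ to singular values. Equivalently $\wh{\Gamma(W)}=\gamma(\wh W)$, so $\Gamma$ is real analytic. The network of width $K$ is
\[
 X=\sum_{l=1}^K\alpha_l\,\Gamma(U_lV_l^\top),\qquad
 U_l\in\RR^{d_1\times d},\quad V_l\in\RR^{d_2\times d},\quad d\ge d_1 .
\]
All parameters follow the gradient flow of $L(\alpha,U,V)=\ell(X)$, starting from
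\begin{equation}\label{eq:init}
 \alpha_l(0)=1,\qquad U_l(0)U_l(0)^\top=\eps^2I_{d_1},\qquad V_l(0)=0,\qquad 0<\eps\le1 .
\end{equation}
This is the initialization of \cite{SNN}, written without reference to the measurements. We also take from \cite{SNN} the functions
\[
 F_\eps(w)=\int_0^w\frac{2\gamma(u)\,du}{\gamma'(u)\sqrt{\eps^4+4u^2}},\qquad
 Q_\eps(w)=\int_0^w\frac{du}{\gamma'(u)\sqrt{\eps^4+4u^2}} .
\]
They satisfy $F_1\le F_\eps\le F_0<\infty$. As observed there, Cauchy--Schwarz gives $\gamma(w)F_1(w)\ge(\int_0^w\sqrt{\gamma'F_1'})^2\to\infty$. Hence there is a unique $B>0$ with
\[
 K\gamma(B)\sqrt{1+F_1(B)}=2M .
\]
Put $a=\min_{[0,B]}\gamma'$ and
\begin{equation}\label{eq:constants}
 \Omega=\sup_{0<u,w\le B}\frac{\gamma(u)/u}{\gamma(w)/w},\qquad
 \beta=\frac1{Ka^2}\sup_{0<u\le B}\frac{(\gamma'(u)-1)^2}{u},\qquad b=1+\beta M .
\end{equation}
The numbers $\Omega,b\ge1$ depend only on $\gamma$ and $M/K$, and are nondecreasing in $M/K$. Both equal $1$ for the identity activation, and both tend to $1$ as $M/K\to0$. For $\gamma=\tanh$ we have $\Omega=B/\tanh B=O(\log(2+M/K))$.

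\subsection{Training dynamics without alignment}

The trajectory has length at most $\sqrt{tL(0)}$ on $[0,t]$, so it exists for all time. Multiplying $U_l$ and $V_l$ on the right by an orthogonal matrix is a symmetry of the flow. We may therefore assume that $U_l(0)=\eps(I\ \ 0)$ for every $l$. The neurons then stay equal, and we drop the index $l$. Set
\[
 W=UV^\top,\quad X=K\alpha\Gamma(W),\quad E=X^\star-X,\quad \rho=\|\A E\|_2=\sqrt{2L},
\]
\[
 R=\A^*\A E,\qquad \Delta=R-E,\qquad G=D\Gamma(W)[R],\qquad N=G-R .
\]
Thus $\Delta$ is the error due to the measurements, and $N$ is the error due to the non-linearity.

Let $z_1\ge\dots\ge z_n$ be the eigenvalues of $\wh W$. Unless stated otherwise, entries of $n\times n$ matrices refer to a corresponding orthonormal eigenbasis. The formula for the derivative of a matrix function \cite[Theorem V.3.3]{Bha} gives
\begin{equation}\label{eq:DK}
 \wh G_{ij}=\gamma[z_i,z_j]\,\wh R_{ij},\qquad
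 \gamma[z,z']=\int_0^1\gamma'\big(uz+(1-u)z'\big)\,du .
\end{equation}
In particular $D\Gamma(W)$ is self-adjoint, and with $Z=\binom UV$ the flow reads
\[
 \dot\alpha=\langle\Gamma(W),R\rangle,\qquad \dot Z=\alpha\wh GZ .
\]
Write $w_j=\sigma_j(W)$, $x_j=\sigma_j(X)$ and $c_\eps=\eps^2/2$. Let $S=(\wh W^2+c_\eps^2I)^{1/2}$, with eigenvalues $s_i=(z_i^2+c_\eps^2)^{1/2}$.

\begin{lemma}\label{lem:dyn}
For arbitrary measurements, let $\dot\Xi=\alpha\wh G\,\Xi$, $\Xi(0)=I$, and $P=c_\eps\Xi\Xi^\top$. Then
\begin{gather*}
 P=\wh W+S,\qquad JPJ=c_\eps^2P^{-1},\qquad
 \tfrac d{dt}\wh W=\alpha(\wh GS+S\wh G),\\
 \|\dot Z\|_F^2=\alpha^2\Tr(S\wh G^2),\qquad
 \alpha^2=1+\sum_jF_\eps(w_j).
\end{gather*}
\end{lemma}

\begin{proof}
Since $\wh GJ+J\wh G=0$, both $P$ and $ZZ^\top-c_\eps J$ solve $\dot P=\alpha(\wh GP+P\wh G)$ with initial value $c_\eps I$. They are therefore equal, and $\wh W=\frac12(P-JPJ)$. Similarly $J\Xi J=\Xi^{-\top}$, so $JPJ=c_\eps^2P^{-1}$. It follows that $\frac12(P+JPJ)$ is the positive square root of $\wh W^2+c_\eps^2I$. This proves the first line.

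The formula for $\|\dot Z\|_F^2$ follows from $ZZ^\top=S+\wh W+c_\eps J$ and $\Tr(\wh G^2\wh W)=\Tr(\wh G^2J)=0$. Finally, $F_\eps$ is even, and by \eqref{eq:DK},
\[
 \frac d{dt}\,\frac12\Tr F_\eps(\wh W)
 =\alpha\sum_iF_\eps'(z_i)s_i\gamma'(z_i)\wh R_{ii}
 =\alpha\sum_i\gamma(z_i)\wh R_{ii}=2\alpha\dot\alpha .\qedhere
\]
\end{proof}

Thus $\alpha\ge1$, and we may use $\tau=\int_0^t\alpha$ as time. A prime on a quantity along the flow denotes $d/d\tau$. Put $q_j=Q_\eps(w_j)$. The trajectory is analytic, so $\wh W$ has an analytic eigenbasis along it. Hence the $q_j$ are locally Lipschitz, and for almost every $\tau$,
\begin{equation}\label{eq:q}
 q_j'=\wh R_{jj}=Y_{jj}-x_j+\wh\Delta_{jj}\qquad(j\le d_1).
\end{equation}
For $j>d_1$ we have $w_j=q_j=0$, and the upper bounds claimed for them below are trivial.

\section{Analysis for Non-Commuting Measurements}

Let $\Lambda=\log(1/\eps)$. From now on $\eps$ is sufficiently small. The constant $C$ and the symbols $O,o,\asymp$ may depend on $\A,X^\star,\gamma,K,d$, but are uniform in $\eps$ and in time. The constants $c_0,C_0,C_1$ are absolute.

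As long as $w_1\le B+1$, Lemma~\ref{lem:dyn} and $\|Z\|_F^2=\Tr(S+c_\eps J)$ keep the parameters in a fixed compact set, and $x_j\asymp w_j$. Since $1/\gamma'(u)=1+O(u)$, we also have, for $0\le w\le B+1$,
\begin{equation}\label{eq:Qlog}
 Q_\eps(w)=\frac12\log\frac{w+\sqrt{w^2+c_\eps^2}}{c_\eps}+O(1),
 \qquad w+\eps^2\asymp\eps^2e^{2Q_\eps(w)} .
\end{equation}

\subsection{Estimates along the flow}

The decrease of the loss is governed by $\D=\Tr(S\wh R^2)=\frac12\sum_{i,j}(s_i+s_j)\wh R_{ij}^2$.

\begin{lemma}\label{lem:diss}
If $w_1\le B$, then
\[
 -(\rho^2)'\ge2Ka^2\D,\qquad \|\wh N\|_F^2\le-\beta\,(\rho^2)' .
\]
If $w_1\le B+1$, then $\|\nabla L\|^2\ge\eps^2L/C$.
\end{lemma}

\begin{proof}
We have $-\dot L=\|\nabla L\|^2\ge K\alpha^2\Tr(S\wh G^2)$, so \eqref{eq:DK} and $\alpha\ge1$ give the first inequality. By \eqref{eq:constants}, $(\gamma[z_i,z_j]-1)^2\le Ka^2\beta(s_i+s_j)$. Hence $\|\wh N\|_F^2\le2Ka^2\beta\D$, which gives the second. For the last, use $S\succeq c_\eps I$ and $\|R\|_F\ge\rho/C$, which holds because $\A^*$ is injective on the range of $\A$.
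\end{proof}

If $\|\nabla L\|\ge\mu L^{1-\chi}$ on a time interval starting at $t_0$, with $\mu,\chi>0$, then differentiating $L^\chi$ shows that on this interval
\begin{equation}\label{eq:length}
 \text{length of the trajectory}\le L(t_0)^\chi/(\mu\chi);
\end{equation}
see \cite[Lemma 3.3]{SNN}. The next lemma is the classical stability of minima of analytic functions \cite{AK}. A gradient inequality serves a similar purpose in \cite{GGY}.

\begin{lemma}\label{lem:trap}
For each compact set $\mathcal K$ of parameters there are $L_0,\chi,C>0$ with the following property. A trajectory starting in $\mathcal K$ with loss $L\le L_0$ has length at most $CL^\chi$, and converges to a point of zero loss.
\end{lemma}

\begin{proof}
By the \L ojasiewicz inequality \cite{Loj}, each zero of the analytic function $L$ has a neighborhood on which $\|\nabla L\|\ge\mu L^{1-\chi}$ for some $\mu>0$ and $\chi\in(0,1)$. By compactness, one such inequality holds at all points of sufficiently small loss within distance $1$ of $\mathcal K$. For small $L_0$, \eqref{eq:length} prevents the trajectory from leaving this region. It therefore converges to a critical point, where the inequality forces $L=0$.
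\end{proof}

RIP can be applied for as long as the network has small approximate rank.

\begin{lemma}\label{lem:rip}
Let $k\ge r$ and $0<\delta\le1/(100\sqrt r)$, with $\delta_{3k}\le\delta$. Suppose that $w_{k+1}=o(\rho)$ uniformly on an interval $[0,T]$, which may depend on $\eps$. Then on this interval $w_1\le B$ and
\[
 \rho\le1.01\sqrt rM,\qquad \|E\|_F\le1.1\rho,\qquad
 \|\Delta\|_{F,k}\le1.1\,\delta\rho,\qquad \|R\|_{F,k}\le1.1\rho .
\]
\end{lemma}

\begin{proof}
The bound on $\rho$ follows from $\rho\le\rho(0)$, and the bound on $R$ from $\langle R,H\rangle\le\rho\|\A H\|_2$. Initially $\|\Delta\|_\op<M$. As long as $\|\Delta\|_\op\le M$, \eqref{eq:q} and Lemma~\ref{lem:dyn} give
\[
 q_1'\le2M-x_1\le2M-K\gamma(w_1)\sqrt{1+F_1(w_1)},
\]
so $w_1$ cannot exceed $B$. Then $E$ is within $o(\rho)$ of a matrix of rank at most $2k$, and RIP and \eqref{eq:polar} give the bounds on $E$ and $\Delta$. These imply $\|\Delta\|_\op\le M/2$. By continuity they hold on the whole interval.
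\end{proof}

When $w_r>w_{r+1}$, let $\Pi$ be the projection onto the top $r$ eigenvectors of $\wh W$. Write $\Pi^\perp=I-\Pi$ and $\Pi_0=I-\Pi-J\Pi J$. The next lemma applies once $r$ directions have grown.

\begin{lemma}\label{lem:local}
Fix $w_*>0$. Suppose that the conclusions of Lemma~\ref{lem:rip} hold, that $w_r\ge w_*$ and $w_r>w_{r+1}$, and that $\|\Pi_0Y\Pi_0\|_*\le\rho/2$. Then
\[
 \rho^2\le C\rho\sqrt\D+C\min\big\{\rho\,w_{r+1},\sqrt{\D\,w_{r+1}}\big\}.
\]
\end{lemma}

\begin{proof}
We decompose
\[
 2\rho^2=\langle\wh R,\wh E\rangle
 =\langle\wh R-\Pi_0\wh R\Pi_0,\wh E\rangle+\langle\wh R,\Pi_0Y\Pi_0\rangle-\langle\wh R,\Pi_0\wh X\Pi_0\rangle .
\]
The first term involves only entries with $s_i+s_j\ge w_*$, so it is at most $C\rho\sqrt\D$. The second is at most $\rho^2$. The third is at most $C\sum_{r<i\le n-r}|z_i||\wh R_{ii}|$ in absolute value, and $|z_i|\le\min\{w_{r+1},s_i\}$ in this sum.
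\end{proof}

\subsection{Well-conditioned targets}

We measure the misalignment of a rank-$r$ orthogonal projection $\Pi$ by
\[
 \phi(\Pi)=\sum_{i\le r}\sigma_i-\Tr(\Pi Y).
\]
Let $Y_+$ be the positive part of $Y$, and let $\Pi^\star$ project onto its range. Put $\theta=\|\Pi^\perp\Pi^\star\|_F=\|\Pi-\Pi^\star\|_F/\sqrt2$. Since $Y=Y_+-JY_+J$,
\begin{equation}\label{eq:philow}
 \phi\ge\Tr(\Pi^\perp Y_+)\ge\sigma_r\theta^2 .
\end{equation}

\begin{lemma}\label{lem:ritz}
For unit vectors $e$, we have $e^\top Ye\ge\sigma_r-\phi$ on the range of $\Pi$ and $e^\top Ye\le\phi$ on its kernel. If $\phi\le\sigma_r/4$, then $\phi\le2\|\Pi^\perp Y\Pi\|_F^2/\sigma_r$.
\end{lemma}

\begin{proof}
The first two claims follow from Ky Fan's maximum principle, applied to $\Pi-ee^\top$ and to $\Pi+ee^\top$. Splitting $Y$ into blocks with respect to $\Pi$, we then obtain
\[
 \phi=\Tr((\Pi^\star-\Pi)Y)\le-(\sigma_r-2\phi)\theta^2+2\theta\|\Pi^\perp Y\Pi\|_F .
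\]
Use $\sigma_r-2\phi\ge\sigma_r/2$ and maximize over $\theta$.
\end{proof}

The first three steps of the next proof follow the division into phases used for linear factorizations in \cite{SS,SSX}.

\begin{theorem}\label{thm:A}
Suppose that $\sqrt{\Omega r}\,\kappa\,\delta_{3r}\le\zeta$ for some $\zeta\in(0,1/100]$. Then $w_1\le B+1$ for all time, the parameters converge to a point of zero loss, and the limit $X^\eps_\infty$ of $X$ satisfies
\[
 \|X^\eps_\infty-X^\star\|_F\le C\eps^{2-16\zeta}.
\]
\end{theorem}

\begin{proof}
Write $\sigma=\sigma_r$ and $\delta=\zeta/(\sqrt{\Omega r}\,\kappa)$.

\emph{Step 1: initial alignment.} Let $\tau_0=\sqrt\Lambda$. Since $q_1'\le\|R\|_\op\le C$, \eqref{eq:Qlog} gives $w_1\le\eps^{2-o(1)}$ on $[0,\tau_0]$. Hence $\|G-R(0)\|_F\le\eps^{2-o(1)}$ there, and Gronwall's inequality yields
\[
 P(\tau_0)/c_\eps=e^{2\tau_0\wh R(0)}+o(1).
\]
Here $R(0)=X^\star+\Delta(0)$ and $\|\Delta(0)\|_{F,2r}\le\zeta\sigma$. By Weyl's inequality and \eqref{eq:Qlog},
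\[
 q_r(\tau_0)\ge(1-\zeta)\sigma\tau_0-C,\qquad q_{r+1}(\tau_0)\le\zeta\sigma\tau_0+C .
\]
Moreover, $\Pi(\tau_0)$ tends to the projection $\bar\Pi$ onto the top $r$ eigenvectors of $\wh R(0)$. This projection maximizes $\Tr(\Pi\wh R(0))$, so \eqref{eq:dil} and \eqref{eq:philow} give
\[
 \phi(\bar\Pi)\le\langle\wh\Delta(0),\bar\Pi-\Pi^\star\rangle\le2\zeta\sqrt{\sigma\phi(\bar\Pi)},
\]
that is, $\phi(\bar\Pi)\le4\zeta^2\sigma$. Thus the inequalities
\begin{equation}\label{eq:boot}
 \phi<10\zeta^2\sigma,\qquad q_r-q_{r+1}>\tfrac12\sigma\tau_0,\qquad
 w_{r+1}<\eps^{2-7\zeta},\qquad \rho>\eps^{2-8\zeta}
\end{equation}
hold at $\tau_0$, and the last two hold on $[0,\tau_0]$. Let $T\in(\tau_0,\infty]$ be the first later time at which one of them fails. Lemma~\ref{lem:rip} applies on $[0,T]$ with $k=r$, and gives $\|\Delta\|_{F,r}\le1.2\,\zeta\sigma/\sqrt\Omega$.

\emph{Step 2: alignment persists.} For $i\le r<j$ we have $\wh R_{ij}=Y_{ij}+\wh\Delta_{ij}$, and by Lemma~\ref{lem:dyn},
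\[
 \Pi'_{ij}=\frac{\wh W'_{ij}}{z_i-z_j}=\omega_{ij}\wh R_{ij},\qquad
 \omega_{ij}=\frac{s_i+s_j}{z_i-z_j}\,\gamma[z_i,z_j].
\]
On $[\tau_0,T]$, \eqref{eq:Qlog} and \eqref{eq:boot} give $w_{r+1}+\eps^2=o(w_r)$. Hence $(s_i+s_j)/(z_i-z_j)=1+o(1)$. If $z_j\le0$, then $\gamma[z_i,z_j]$ is a weighted average of values of $\gamma(u)/u$ with $0<u\le B$. If $z_j>0$, it equals $(1+o(1))\gamma(z_i)/z_i$. So the weights $\omega_{ij}$ are positive, and their ratios are at most $2\Omega$. Using $2y(y+e)\ge y^2-e^2$ and \eqref{eq:dil}, we get
\[
 \phi'=-2\sum_{i\le r<j}\omega_{ij}Y_{ij}(Y_{ij}+\wh\Delta_{ij})
 \le-\big(\min\omega_{ij}\big)\big(\|\Pi^\perp Y\Pi\|_F^2-2\Omega\|\Delta\|_{F,r}^2\big).
\]
When $\phi=10\zeta^2\sigma$, Lemma~\ref{lem:ritz} shows that the last bracket is at least $(5-2.88)\zeta^2\sigma^2>0$. Therefore the first inequality in \eqref{eq:boot} does not fail at $T$.

\emph{Step 3: growth and fitting.} Fix $w_*\in(0,B)$ so that $w_r\le w_*$ implies $x_r\le\sigma/4$. By \eqref{eq:q} and Lemma~\ref{lem:ritz}, $q_{r+1}'\le1.5\zeta\sigma$, and $q_r'\ge0.7\sigma$ whenever $w_r\le w_*$. On $[\tau_0,T]$ we therefore have
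\begin{equation}\label{eq:growth}
 q_{r+1}\le1.5\zeta\sigma\tau+C,\qquad q_r\ge\min\{0.7\sigma\tau,\,Q_\eps(w_*)\},
\end{equation}
where $Q_\eps(w_*)=\Lambda+O(1)$. In particular $w_r\ge w_*$ for $2\Lambda/\sigma\le\tau\le T$. Since $\Pi^\perp Y\Pi=\Pi^\perp\wh E\Pi$, Lemma~\ref{lem:ritz} gives $\phi^2\le20\zeta^2\|E\|_F^2$. As $\Pi_0$ commutes with $J$, it follows that
\[
 \|\Pi_0Y\Pi_0\|_*\le2\Tr(\Pi_0Y_+)\le2\phi\le\rho/2 .
\]
Lemma~\ref{lem:local} and $w_{r+1}=o(\rho)$ now give $\D\ge\rho^2/C$ for $2\Lambda/\sigma\le\tau\le T$. Thus $\rho$ decays exponentially there, and $T<\infty$. Since $q_{r+1}'\le1.1\rho$, we obtain $q_{r+1}\le3\zeta\Lambda+C$ on all of $[\tau_0,T]$, and so $w_{r+1}\le C\eps^{2-6\zeta}$. Together with \eqref{eq:growth}, this shows that the second and third inequalities in \eqref{eq:boot} hold at $T$. Hence $\rho(T)=\eps^{2-8\zeta}$.

\emph{Step 4: infinite time.} By Lemma~\ref{lem:diss} and \eqref{eq:length}, the trajectory after $T$ has length at most $C\rho(T)/\eps=C\eps^{1-8\zeta}$ for as long as $w_1\le B+1$. It therefore never leaves this region, and converges to zero loss. If $r<d_1$, Lemma~\ref{lem:dyn} gives
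\[
 \Big|\frac d{dt}\sqrt{s_{r+1}}\Big|\le\alpha\sqrt{s_{r+1}}\,|\wh G_{r+1,r+1}|\le\|\dot Z\|_F .
\]
In all cases, then, $w_{r+1}\le C\eps^{2-16\zeta}$ in the limit. The matrix $X^\star-X^\eps_\infty$ lies in the kernel of $\A$ and is within $C\eps^{2-16\zeta}$ of a matrix of rank at most $2r$. The claimed bound follows from RIP.
\end{proof}

\subsection{Targets with arbitrary condition number}

If $\kappa$ is large, the initial measurement error exceeds $\sigma_r$, and Step 1 above fails. We now allow more than $r$ singular values to grow, and bound their number. The argument rests on the following inequality. Its proof is the classical computation of the mean and variance of a one-body observable in a free-fermion state.

\begin{lemma}\label{lem:lattice}
Let $H$ be a symmetric $n\times n$ matrix with eigenvalues in $g\mathbb Z$, and let $0\preceq\Theta\preceq I$. Then
\[
 \dist\big(\Tr(H\Theta),g\mathbb Z\big)^2\le\Tr\big(H\Theta H(I-\Theta)\big).
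\]
\end{lemma}

\begin{proof}
Replacing $H$ and $\Theta$ by
\[
 \begin{pmatrix}H&0\\0&0\end{pmatrix}\quad\text{and}\quad
 \begin{pmatrix}\Theta&\sqrt{\Theta-\Theta^2}\\\sqrt{\Theta-\Theta^2}&I-\Theta\end{pmatrix}
\]
changes neither side. So we may assume that $\Theta$ is a projection of rank $n$ in $\RR^{2n}$. Let $\xi=\xi_1\wedge\dots\wedge\xi_n$, where the $\xi_i$ form an orthonormal basis of its range. The operator $\widetilde H$ on $\bigwedge^n\RR^{2n}$ that applies $H$ to one factor at a time and adds the results is symmetric. Its eigenvalues are sums of eigenvalues of $H$, so they lie in $g\mathbb Z$. Expanding each $H\xi_i$ gives
\[
 \|\widetilde H\xi-\Tr(H\Theta)\xi\|=\|(I-\Theta)H\Theta\|_F .
\]
The left side is at least the distance from $\Tr(H\Theta)$ to the spectrum of $\widetilde H$.
\end{proof}

For the rest of this subsection, we assume
\begin{equation}\label{eq:hypB}
 \delta_{3k}\le\delta:=\min\Big\{\frac{10^{-4}}{r^{3/2}},\frac1{8\sqrt k}\Big\},
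 \qquad k=\lceil C_0b^2\rceil r .
\end{equation}
The absolute constant $C_0\ge1$ and a number $\vartheta\in(0,1/2]$ will be chosen in the proof of Theorem~\ref{thm:B}. Let $T\in(0,\infty]$ be the first time at which $w_{k+1}=\eps$ or $\rho=\eps^\vartheta$. Lemma~\ref{lem:rip} applies on $[0,T]$.

Fix a scale $v>0$, independent of $\eps$. We consider times $\tau_1,\tau_2$ with
\begin{equation}\label{eq:pair}
 \rho(\tau_1)\le40\sqrt r\,v,\qquad \tau_1+3\Lambda/v\le\tau_2\le T,
\end{equation}
and put $\eta=\beta(\rho(\tau_1)^2-\rho(\tau_2)^2)$. The next lemma says that, whatever the singular vectors were at time $\tau_1$, by time $\tau_2$ the matrix $P$ has grown along the directions of the target above scale $v$, up to an error controlled by $\eta$.

\begin{lemma}\label{lem:stair}
There are $\lambda_*>0$ and a matrix $H\succeq0$ with $H\succeq Y-2vI$, both independent of $\eps$, such that under \eqref{eq:pair},
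\[
 \lambda_*\Tr\big(H(P(\tau_2)+\lambda_*I)^{-1}\big)\le v+2\eta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rounding the target.} Let $g=v/r$ and $\mu_0=v$. Let $\mu_1<\dots<\mu_p$ be the distinct eigenvalues of $Y$ above $v$, so that $0\le p\le r$. Define
\[
 h(\mu)=0\quad(\mu\le v),\qquad
 h(\mu_j)=g\sum_{i=1}^j\Big\lfloor\frac{\mu_i-\mu_{i-1}}g\Big\rfloor,\qquad H=h(Y).
\]
Then $H\succeq0$ has rank at most $r$ and eigenvalues in $g\mathbb Z$, and $\mu_j-2v\le h(\mu_j)\le\mu_j-v$. Both $h(\mu)$ and $\mu-h(\mu)$ are nondecreasing on the spectrum of $Y$.

\emph{Step 2: the potential.} For a constant $\lambda_*\in(0,1]$ chosen below, set
\[
 \lambda(\tau)=\min\{\eps^5e^{2v(\tau-\tau_1)},\lambda_*\},\qquad
 \Theta=P(P+\lambda I)^{-1},\qquad \psi=\Tr(H(I-\Theta)).
\]
Since $P^{-1}=c_\eps^{-2}JPJ=O(\eps^{-4})$, we have $\psi(\tau_1)=O(\eps)<g/4$. Also $\lambda(\tau_2)=\lambda_*$, so the quantity to be bounded is $\psi(\tau_2)$.

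Let $u=\lambda'/(2\lambda)\in\{0,v\}$. From $P'=\wh GP+P\wh G$ we obtain
\[
 \Theta'=\Theta(\wh G-uI)(I-\Theta)+(I-\Theta)(\wh G-uI)\Theta .
\]
For symmetric matrices write $[H_1,H_2]=\Tr(H_1\Theta H_2(I-\Theta))$, and let $\mathcal N=[H,H]^{1/2}$. As $\wh G=Y-\wh X+\wh\Delta+\wh N$,
\begin{equation}\label{eq:psi}
 \tfrac12\psi'=-[H,Y-uI]+[H,\wh X]-[H,\wh\Delta+\wh N].
\end{equation}
We estimate the three terms in turn.

In an eigenbasis of $Y$, let $h_i$ and $\bar h_i$ be the diagonal entries of $H$ and of $\bar H=Y-uI-H$. In this basis,
\[
 [H,\bar H]=\sum_ih_i\bar h_i(\Theta-\Theta^2)_{ii}
 +\frac12\sum_{i,j}(h_i-h_j)(\bar h_i-\bar h_j)\Theta_{ij}^2 .
\]
Every summand is nonnegative by Step 1. Hence $[H,Y-uI]\ge\mathcal N^2$.

The matrices $\Theta$ and $\wh X$ are functions of $\wh W$. With $p_i=z_i+s_i$, the eigenvalues of $\Theta\wh X(I-\Theta)$ are $K\alpha\gamma(z_i)p_i\lambda/(p_i+\lambda)^2$. These are nonpositive if $z_i\le0$, and at most $C\lambda$ otherwise. We can therefore choose $\lambda_*$ so that $[H,\wh X]\le g^2/64$.

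Finally, $(I-\Theta)H\Theta$ has rank at most $r$ and Frobenius norm at most $\mathcal N$. By Lemma~\ref{lem:rip}, \eqref{eq:hypB} and \eqref{eq:pair}, $\sqrt2\|\Delta\|_{F,r}\le g/16$. Thus \eqref{eq:dil} bounds the third term in \eqref{eq:psi} by $\mathcal N(g/16+\|\wh N\|_F)$. Altogether,
\begin{equation}\label{eq:psi2}
 \tfrac12\psi'\le-\mathcal N^2+\mathcal N\big(g/16+\|\wh N\|_F\big)+g^2/64 .
\end{equation}

\emph{Step 3: passing between lattice points.} Suppose that $\dist(\psi,g\mathbb Z)\ge g/4$. Since $\Tr H\in g\mathbb Z$, Lemma~\ref{lem:lattice} gives $\mathcal N\ge g/4$. Then \eqref{eq:psi2} yields
\[
 \psi'\le-\mathcal N^2+2\mathcal N\|\wh N\|_F\le\|\wh N\|_F^2 .
\]
Let $\Psi(x)$ be the Lebesgue measure of $\{y\in[0,x]:\dist(y,g\mathbb Z)\ge g/4\}$. We have shown that $(\Psi\circ\psi)'\le\|\wh N\|_F^2$ almost everywhere, and $\Psi(\psi(\tau_1))=0$. By Lemma~\ref{lem:diss}, $\Psi(\psi(\tau_2))\le\eta$. Since $\Psi(x)\ge x/2-g/8$, we conclude that $\psi(\tau_2)\le g/4+2\eta$.
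\end{proof}

Call a time in $[0,T]$ \emph{quiet} if $\D\le\Lambda^{-1/2}$. By Lemma~\ref{lem:diss}, the other times have total measure $O(\sqrt\Lambda)$. At quiet times, Lemma~\ref{lem:stair} bounds the residual.

\begin{lemma}\label{lem:quiet}
Assume \eqref{eq:pair}, and let $\tau_2$ be quiet. Then at time $\tau_2$, uniformly over such pairs of times,
\begin{align}
 \rho^2&\le80rv^2+10M\eta+o(1),\label{eq:quiet1}\\
 \|R\|_{*,k}&\le8\eta+2\sum_{i:\,\sigma_i\le16v}\sigma_i+o(1).\label{eq:quiet2}
\end{align}
\end{lemma}

\begin{proof}
By compactness, it suffices to prove the inequalities without $o(1)$ for any limit of $(\alpha(\tau_2),W(\tau_2),\eta)$ along a sequence $\eps\to0$. The estimates of Lemmas~\ref{lem:rip} and \ref{lem:stair} pass to the limit. There $P=\wh W+|\wh W|$ and $\Tr(|\wh W|\wh R^2)=0$, so $\wh W\wh R=\wh X\wh R=P\wh R=0$.

Let $\varrho_1\ge\varrho_2\ge\cdots$ be the nonzero values among the top $k$ singular values of $R$, and let $f_i$ be corresponding orthonormal eigenvectors of $\wh R$. Then
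\[
 Pf_i=0,\qquad (Y-\varrho_iI)f_i=-\wh\Delta f_i .
\]
As $\|\Delta\|_\op\le\min\{v,M\}$, we get $\varrho_1\le2M$ and $f_i^\top Hf_i\ge\max\{\varrho_i-3v,0\}$. Since $\lambda_*(P+\lambda_*I)^{-1}\succeq\sum_if_if_i^\top$, Lemma~\ref{lem:stair} gives $\sum_{\varrho_i\ge8v}(\varrho_i-3v)\le v+2\eta$. If this sum is nonempty, subtracting $v$ shows that $\sum_{\varrho_i\ge8v}(\varrho_i-4v)\le2\eta$. In every case,
\begin{equation}\label{eq:large}
 \sum_{\varrho_i\ge8v}\varrho_i\le4\eta .
\end{equation}

Compressing $E$ to the column and row spaces of $R$ removes $X$, and leaves a matrix of rank at most $r$. Hence $\rho^2=\langle R,E\rangle\le\|R\|_{F,r}\|E\|_F$, and so $\rho\le1.1\|R\|_{F,r}$. By \eqref{eq:large}, $\|R\|_{F,r}^2\le64rv^2+8M\eta$. This proves \eqref{eq:quiet1}.

Next write $Y_+=Y_{\rm lo}+Y_{\rm hi}$, separating the eigenvalues at most $16v$ from the larger ones. If $\varrho_i<8v$, then $\|Y_{\rm hi}f_i\|_2\le2\|(Y-\varrho_iI)f_i\|_2=2\|\wh\Delta f_i\|_2$. Consequently
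\[
 \varrho_i=f_i^\top(Y+\wh\Delta)f_i\le f_i^\top Y_{\rm lo}f_i+3\|\wh\Delta f_i\|_2 .
\]
Summing, and using \eqref{eq:dil} and \eqref{eq:large}, we obtain
\[
 \|R\|_{*,k}\le4\eta+\Tr Y_{\rm lo}+3.3\sqrt k\,\delta\rho .
\]
The last term is at most $\frac12\|R\|_{*,k}$, because $\rho\le1.1\|R\|_{*,k}$ and $\sqrt k\,\delta\le1/8$. This proves \eqref{eq:quiet2}.
\end{proof}

We now apply these bounds at dyadic scales. Each singular value of the target contributes a geometric series, which is why no dependence on $\kappa$ remains.

\begin{theorem}\label{thm:B}
Under \eqref{eq:hypB}, we have $w_1\le B+1$ for all time, the parameters converge to a point of zero loss, and $\|X^\eps_\infty-X^\star\|_F\le C\eps^{\chi}$ for some $\chi>0$ independent of $\eps$.
\end{theorem}

\begin{proof}
\emph{Step 1: small residuals.} Fix a sufficiently small $\rho_*\in(0,1]$, and consider times in $[0,T]$ with $\rho\le\rho_*$. By Weyl's inequality, $x_r\ge\sigma_r/2$ and $x_{r+1}\le1.1\rho$. Therefore $\|\Pi_0Y\|_\op\le\|E\|_\op+x_{r+1}\le2.2\rho$. Using the pseudoinverse $Y^\dagger$, we find
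\[
 \|\Pi_0Y\Pi_0\|_*=\|(\Pi_0Y)Y^\dagger(Y\Pi_0)\|_*\le C\rho^2\le\rho/2 .
\]
Lemma~\ref{lem:local} gives $\D\ge\rho^3/C$, and hence $\rho'\le-\rho^2/C$. Since $\rho\ge\eps^\vartheta$ on $[0,T]$,
\begin{equation}\label{eq:end}
 \int_{\{\tau\le T:\ \rho\le\rho_*\}}\|R\|_{*,k}\,d\tau\le C\log(\rho_*/\eps^\vartheta)\le C\vartheta\Lambda .
\end{equation}
The constant does not depend on $\vartheta$. We choose $\vartheta$ so that the right side is at most $\Lambda$.

\emph{Step 2: a schedule for the loss.} Put
\[
 v_\nu=2^{-\nu}M,\qquad \rho_\nu=40\sqrt r\,v_\nu,\qquad T_\nu=240\,b\Lambda/v_\nu,
\]
and fix $\nu_*$ with $\rho_{\nu_*}\le\rho_*$. Only the finitely many scales $v_0,\dots,v_{\nu_*}$ will be used. We claim that $\rho(T_\nu)\le\rho_\nu$ whenever $\nu\le\nu_*$ and $T_\nu\le T$.

This holds for $\nu=0$. Suppose that it holds for $\nu$ and fails for $\nu+1$. The interval $[T_\nu,T_{\nu+1}]$ contains $\lfloor60b\rfloor$ consecutive blocks of length $4\Lambda/v_\nu$. In each block, let $\tau_1$ be the left endpoint and let $\tau_2$ be a quiet time in the last quarter. Since $\rho(\tau_2)^2>400rv_\nu^2$, \eqref{eq:quiet1} gives
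\[
 \beta M\big(\rho(\tau_1)^2-\rho(\tau_2)^2\big)\ge30rv_\nu^2>\rho_\nu^2/60 .
\]
Adding over the blocks yields $60\beta M>\lfloor60b\rfloor$, which contradicts $b=1+\beta M$. The claim follows. Together with Step 1, it shows that $T<\infty$.

\emph{Step 3: counting the large singular values.} By \eqref{eq:q} and Ky Fan's maximum principle,
\[
 k\,q_{k+1}(T)\le\sum_{j\le k}q_j(T)\le\int_0^T\|R\|_{*,k}\,d\tau .
\]
The integrand is at most $2\sqrt{kr}M$, so the times before $T_1$ contribute at most $960\,b\sqrt{kr}\,\Lambda$. At quiet times in $[T_{\nu+1},T_{\nu+2}]$, with $\nu\le\nu_*$, we apply \eqref{eq:quiet2} with $v=v_\nu$, $\tau_1=T_\nu$ and $\eta\le\beta\rho_\nu^2$. This interval contributes at most
\[
 \frac{480\,b\Lambda}{v_\nu}\Big(12800\,\beta rv_\nu^2+2\sum_{i:\,\sigma_i\le16v_\nu}\sigma_i\Big)+o(\Lambda).
\]
Later times are covered by \eqref{eq:end}. Now $\sum_\nu v_\nu\le2M$, and
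\[
 \sum_\nu\ \sum_{i:\,\sigma_i\le16v_\nu}\frac{\sigma_i}{v_\nu}
 =\sum_{i\le r}\ \sum_{\nu:\,v_\nu\ge\sigma_i/16}\frac{\sigma_i}{v_\nu}\le32r .
\]
Thus $k\,q_{k+1}(T)\le C_1(b\sqrt{kr}+b^2r)\Lambda$, where $C_1$ does not depend on $C_0$. We choose $C_0$ with $C_1(C_0^{-1/2}+C_0^{-1})\le1/4$. Then $q_{k+1}(T)\le\Lambda/4$, and \eqref{eq:Qlog} gives $w_{k+1}(T)\le C\eps^{3/2}<\eps$.

\emph{Step 4: infinite time.} By the definition of $T$, we must have $\rho(T)=\eps^\vartheta$, and so $\|E(T)\|_F\le1.1\eps^\vartheta$. At this time the parameters lie in a compact set independent of $\eps$. By Lemma~\ref{lem:trap}, they converge to zero loss, and the remaining length is bounded by a constant times a positive power of $\eps$. All assertions follow.
\end{proof}

\subsection{The implicit bias}

Combining the two cases gives the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $\gamma$ be admissible, let $K\ge1$, and let $X^\star$ have rank $r$ and condition number $\kappa$. With $\Omega$ and $b$ as in \eqref{eq:constants}, suppose that
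\begin{equation}\label{eq:main}
 \delta_{2r}\le\frac{c_0}{\sqrt r\,\min\{\sqrt\Omega\,\kappa,\ b^3r\}} .
\end{equation}
Then $X^\star$ is the unique solution of
\[
 \min_{X\in\RR^{d_1\times d_2}}\|X\|_*\quad\text{subject to}\quad\langle A_i,X\rangle=y_i\quad(1\le i\le m).
\]
Moreover, there are $\eps_0,C,\chi>0$, depending on the problem, such that for $0<\eps<\eps_0$ the gradient flow from \eqref{eq:init} converges, and
\[
 L(t)\le L(0)e^{-\eps^2t/C},\qquad \|X^\eps_\infty-X^\star\|_F\le C\eps^\chi .
\]
If $3\sqrt{\Omega r}\,\kappa\,\delta_{2r}\le\zeta$ for some $\zeta\in(0,1/100]$, one can take $\chi=2-16\zeta$.
\end{theorem}

\begin{proof}
By \cite{CZ}, the condition $\delta_{2r}<1/\sqrt2$ makes every matrix of rank at most $r$ the unique nuclear norm minimizer for its own measurements. This gives the first assertion.

By \eqref{eq:order}, $\delta_{3r}\le3\delta_{2r}$. Theorem~\ref{thm:A} therefore proves the last assertion. For $c_0\le1/300$, it also covers the case where the minimum in \eqref{eq:main} is $\sqrt\Omega\kappa$. In the other case, \eqref{eq:order} gives
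\[
 \delta_{3k}\le3\lceil C_0b^2\rceil\delta_{2r}\le\frac{6C_0c_0}{b\,r^{3/2}} .
\]
Since $\sqrt k\le b\sqrt{2C_0r}$, this implies \eqref{eq:hypB} for a small absolute $c_0$, and Theorem~\ref{thm:B} applies. In both cases $w_1\le B+1$ for all time, so the decay of the loss follows from Lemma~\ref{lem:diss}.
\end{proof}

\begin{remark}
If the $A_i$ have independent standard Gaussian entries, then $\delta_{2r}\le\delta$ with high probability once $m\gtrsim r(d_1+d_2)/\delta^2$ \cite{CP}. Thus \eqref{eq:main} holds when
\[
 m\gtrsim\min\{\Omega\kappa^2,\,b^6r^2\}\,r^2(d_1+d_2).
\]
A single draw of order $b^6r^4(d_1+d_2)$ measurements works for all targets of rank at most $r$ and operator norm at most $M$.
\end{remark}

\begin{remark}
The proofs use the trainable coefficient only through $1\le\alpha\le C$ and the lower bound on $x_1$ in Lemma~\ref{lem:rip}. They therefore apply to the linear factorization $X=UV^\top$, with $\alpha\equiv1$, $B=2M$ and $\Omega=b=1$. The sufficient condition is then $\delta_{2r}\le c_0/(\sqrt r\min\{\kappa,r\})$.
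\end{remark}

\section{A Counterexample for General Measurements}

We now show that alignment cannot simply be deleted from \cite[Theorem 3.3]{SNN}, for any admissible activation. The instance is modeled on the counterexample of \cite{LLL} for linear factorizations. The proof uses only signs of velocities, which do not depend on $\gamma$.

\begin{theorem}\label{thm:counter}
Let $p\ge2$ and $X^\star=\left(\begin{smallmatrix}1&p\\p&p^2\end{smallmatrix}\right)$. Let the three measurements be the entries $(1,1)$, $(1,2)$ and $(2,1)$. For every admissible $\gamma$ and every $K$, the flow from \eqref{eq:init} converges to zero loss for small $\eps$, and $X^\eps_\infty\to X^\star$ as $\eps\to0$. The selected nuclear norm is $1+p^2$, whereas the interpolant $\left(\begin{smallmatrix}1&p\\p&1\end{smallmatrix}\right)$ has nuclear norm $2p$.
\end{theorem}

\begin{proof}
\emph{Step 1: leaving the origin.} Lemma~\ref{lem:dyn} gives a closed analytic system for $(\alpha,W)$. Here it is invariant under transposition, so $W$ stays symmetric. The matrix $R(0)=\frac13\left(\begin{smallmatrix}1&p\\p&0\end{smallmatrix}\right)$ has eigenvalues $\mu_1>0>-\mu_2$, with $\mu_1-\mu_2=1/3$. Its leading unit eigenvector $e_0$ has slope $p/(\frac12+\sqrt{p^2+1/4})\in(1/p,p)$. Let $f=(e_0,e_0)/\sqrt2$.

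Fix a small $\eta>0$. Choose a small $w_0>0$, independent of $\eps$, such that $\|G-R(0)\|_\op\le\eta$ while $w_1\le w_0$. During this period, the angle $\theta$ between $\Xi f$ and $f$ satisfies $\theta'\le-\frac13\sin\theta\cos\theta+\eta$, so it remains $O(\eta)$. Also
\[
 \|\Xi f\|_2\ge e^{(\mu_1-O(\eta))\tau},\qquad
 \sigma_1(\Xi)\sigma_2(\Xi)\le e^{(\mu_1+\mu_2+2\eta)\tau}.
\]
Hence $w_1$ reaches $w_0$ at a finite time, which tends to infinity as $\eps\to0$. At that time $\sigma_2(\Xi)=o(\|\Xi f\|_2)$. Every subsequential limit of $P$ at that time therefore has rank one, with range within $O(\eta)$ of $f$. Since $W$ is symmetric, the corresponding limit of $W$ is $w_0ee^\top$, with $e$ a unit vector close to $e_0$. The matrix $U^\top U-V^\top V=O(\eps^2)$ is conserved. So the limiting factors are $U=V=\sqrt{w_0}\,e\,o^\top$ for a unit vector $o$. For small $\eta$ and $w_0$, the slope of $e$ lies in $(1/p,p)$, and the loss at this point is below $\ell(0)$.

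\emph{Step 2: the rank-one flow.} From this point, the flow keeps the form $U=V=\sqrt w\,e\,o^\top$. By \eqref{eq:DK},
\[
 \dot w=2\alpha w\gamma'(w)\,e^\top Re,\qquad
 \dot e=\alpha\frac{\gamma(w)}w(I-ee^\top)Re,\qquad \alpha^2=1+F_0(w).
\]
Write $X=\xi\xi^\top$ with $\xi_1>0$, and let $u=\xi_2/\xi_1$. The quantity $\|\xi\|_2^2=K\gamma(w)\sqrt{1+F_0(w)}$ increases to infinity with $w$. Computing $\xi^\top R\xi$ and $(-\xi_2,\xi_1)R\xi$, we see that the derivatives of $\|\xi\|_2$ and of $u$ have the signs of
\[
 1-\xi_1^2+2u(p-u\xi_1^2)\qquad\text{and}\qquad p(1-u^2)-u+u^3\xi_1^2,
\]
respectively.

Consider the sector $1/p\le u\le p$, $\|\xi\|_2^2\le1+p^2$. Its corners $0$ and $(1,p)$ are equilibria. Elsewhere on its boundary the flow points inward. Indeed, on $u=1/p$ the second expression exceeds $p-2/p>0$, and on $u=p$ it equals $p^3(\xi_1^2-1)<0$. On the arc we have $\xi_1^2>1$ and $u\xi_1^2\ge p$, so the first expression is negative. The trajectory thus stays in the sector, and accumulates at a critical point. This point is nonzero, because its loss is below $\ell(0)$. It satisfies $R\xi=0$ with $\xi_1>0$, which forces $\xi=(1,p)$.

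\emph{Step 3: return to $\eps>0$.} By continuous dependence on initial data, along the subsequence the original trajectories come arbitrarily close to $X^\star$, with parameters in a fixed compact set. Lemma~\ref{lem:trap} shows that they converge to zero loss and that $X^\eps_\infty\to X^\star$. Every sequence $\eps\to0$ has such a subsequence, which proves the theorem.
\end{proof}

\section{Summary and further directions}

For every admissible activation, the nuclear norm bias of SNNs extends to non-commuting measurements with a small enough restricted isometry constant. The required constant can be chosen independently of the condition number, and the conclusion concerns the final interpolant. For general non-commuting measurements the bias fails, again for every admissible activation.

Several questions are not settled here. Our Gaussian sample size is larger than the order $r(d_1+d_2)$ that suffices for nuclear norm minimization. The threshold $\eps_0$, and the exponent in Theorem~\ref{thm:B}, come from compactness and the \L ojasiewicz inequality, and may depend on $\kappa$. We also do not know whether the factors $\Omega$ and $b$ are necessary. Finally, as in \cite{SNN}, the initialization keeps all neurons equal. Independently initialized neurons, discrete gradient descent and deep SNNs would each require further arguments.

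\end{document}
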